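# Minimal Retrieval Error and Critical Drive of Kinetically Encoded Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can store patterns in its kinetic rates while its energy carries no information about them. We determine how accurate such a memory can be. We assume unbiased random patterns, single-unit dynamics with detailed balance, and cues in which active and inactive units are flipped independently with probabilities $p\ge q$, where $p+q<1$. Over all kinetics, and all pattern-independent energies that change by at most $K\,k_{\rm B}T$ per flip, we find the exact minimal mean error of large networks. It vanishes if and only if $K(p-q)\ge s(p)+s(q)$, where $s$ is the binary entropy. The minimum is approached within any $\epsilon$ by rates that are threshold functions of pairwise fields. These fields combine Hebbian couplings with pattern-independent couplings designed for the given $K,p,q,\epsilon$. A network of $N$ units then stores of order $N/\ln(1/\epsilon)$ patterns. If its kinetic barrier is high enough, it retrieves them in a time that is independent of $N$, although it may be very large for small $\epsilon$.

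---

**Introduction.** Recovering a stored pattern from a corrupted cue lowers the entropy of a network, and something has to pay for this. In a Hopfield network [1,2], the payment comes from an energy well around each pattern. Benoist, Peliti and Sartori [3] showed that the patterns can be moved out of the energy and into the bare kinetic rates. Their network corrects only wrongly inactive units, and its error vanishes only when the energetic drive diverges. They suggested that activation thresholds might lift the first restriction. This leaves a basic question: which restrictions belong to their model, and which belong to kinetic encoding itself?

Related limits are known in other settings. Landauer's principle [4] and stochastic thermodynamics have been applied to energy-based memories [5,6]. Kinetic discrimination is well studied in templated copying [7–9], where accuracy requires a drive set by the sequence entropy [10,11]. The closest result is that of Qureshi, Poulton and Ouldridge [11], who bound the steady-state accuracy of general templating networks and saturate the bound by tuning the rate of each pathway. Pattern recovery through time-symmetric rates has also been demonstrated for a driven walker on a graph [12]. A neural network faces further constraints. It must identify one of many patterns from a noisy state, overwrite that same state, and do so with only pair couplings.

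Here we answer the question for random patterns and independent cue noise. We prove a lower bound on the error that holds for every content-free energy with a given drive and for every kinetics. Our main result is that threshold rates with pair couplings attain this bound at extensive load. Proofs are in the Supplemental Material (SM).

**Content-addressable memory.** The network has $N$ units $\sigma_i=\pm1$, called active and inactive, and activity $m=\sum_i\sigma_i/N$. It stores $P$ independent, uniformly distributed patterns $\xi^\mu\in\{\pm1\}^N$. Energies are in units of $k_{\rm B}T$. As in Ref. [3], a single flip occurs at rate

$$k(\sigma\to\sigma')=\frac{\omega(\sigma,\sigma')}{1+e^{\mathcal H(\sigma')-\mathcal H(\sigma)}},\qquad \omega(\sigma,\sigma')=\omega(\sigma',\sigma)\in[e^{-Q},1].\tag{1}$$

The *kinetics* $\omega$ may depend on the list of patterns in any way. The barrier $Q$ may be infinite.

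One of the $P$ patterns, denoted $\xi$, is chosen uniformly. The cue $\sigma(0)$ is obtained from it by independently flipping each active unit with probability $p$ and each inactive unit with probability $q$. Throughout,

$$0\le q\le p,\qquad 0<p+q<1.$$

The case $q>p$ follows by reversing all signs. The *error* $D(t)$ is the mean fraction of units with $\sigma_i(t)\ne\xi_i$, averaged over patterns, cue and dynamics.

**Content-free energies.** An energy is *content-free with drive* $K>0$ if it does not depend on the patterns and no single flip changes it by more than $K$. Two examples are the energy of Ref. [3] and a uniform field:

$$\mathcal H_{\rm abs}=\tfrac N2K|m|,\qquad \mathcal H_{\rm lin}=-\tfrac N2Km.$$

Let $s(x)=-x\ln x-(1-x)\ln(1-x)$ and

$$G(p,q)=s(p)+s(q)-K(p-q).$$

We define $D_{\rm lin}$ and $D_{\rm abs}\in[0,\frac12]$ by

$$D_{\rm lin}=\min\Big\{\tfrac{p'+q'}2:\ p',q'\in[0,1],\ G(p',q')\ge G(p,q)\Big\},\tag{2}$$

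$$2s(D_{\rm abs})=\max\{G(p,q),0\}.\tag{3}$$

**Minimal retrieval error.** No content-free energy, however rugged, allows an error below $D_{\rm lin}$ [SM Sec. S1].

**Theorem 1.** *For every content-free energy with drive $K$, every kinetics, and all $N,P,t$, we have $D(t)\ge D_{\rm lin}$. For the energy $\mathcal H_{\rm abs}$, we also have $2s(D(t))\ge G(p,q)-K/\sqrt N$, and hence $D(t)\ge D_{\rm abs}-o(1)$ as $N\to\infty$.*

**Optimal retrieval with pair couplings.** To attain these bounds, we keep the threshold rule of Ref. [3]. The bare rate for flipping unit $i$ is $1$ if $h_i\ge0$ and $e^{-Q}$ otherwise. We say that its *gate* is open or closed, respectively. The fields are

$$h_i=\sum_{j\ne i}(\chi_{ij}J_{ij}+A_{ij})\,\sigma_j-\theta_i,\qquad J_{ij}=\frac1N\sum_{\mu}\xi_i^\mu\xi_j^\mu.\tag{4}$$

The mask $\chi_{ij}=\chi_{ji}\in\{0,1\}$, the couplings $A_{ij}$ and the thresholds $\theta_i$ do not depend on the patterns. The matrix $A$ need not be symmetric: detailed balance holds because $h_i$ does not involve $\sigma_i$.

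**Theorem 2.** *Fix $K,p,q$, and let $(\mathcal H,D_*)$ be either $(\mathcal H_{\rm lin},D_{\rm lin})$ or $(\mathcal H_{\rm abs},D_{\rm abs})$. There is $c_0>0$ with the following property. For every $\epsilon\in(0,\frac12)$ there are $T,c>0$, and for all large $N$ a choice of $\chi,A,\theta$, such that*

$$D(t)\le D_*+\epsilon\qquad\text{for}\quad T\le t\le\min\{c\,e^{Q},\,e^{cN}\}.\tag{5}$$

*This holds for all $Q\in[0,\infty]$ and all $P\le c_0N/\ln(1/\epsilon)$.*

Thus $D_{\rm lin}$ is the exact minimal error of kinetic encoding in large networks, and the energy of non-interacting units is optimal. For the energy of Ref. [3], the exact minimum is $D_{\rm abs}$. Both vanish precisely when

$$K\ge K_c=\frac{s(p)+s(q)}{p-q}.\tag{6}$$

Above this critical drive, errors of both signs are corrected. The load has the same logarithmic dependence on $\epsilon$ as in the Hopfield model [2].

The cue used in Ref. [3] has $p=0.8$ and $q=0$. There, an overlap of $0.99$ required $K\approx4.6$, whereas Eq. (6) gives arbitrarily small error at $K_c\approx0.63$.

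Purely energetic encoding cannot match this at the same drive. Suppose that $\omega\equiv1$ and that flips change a pattern-dependent energy by at most $K$. Each update then leaves the unit wrong with probability at least $1/(1+e^K)$. Hence $D(t)\ge\min\{D(0),1/(1+e^K)\}$, which exceeds $0.34$ in this example.

For symmetric noise, $p=q$, the conclusion is negative. Then $D_{\rm abs}=p$, so with the energy of Ref. [3] no thresholds or other kinetics can improve on the cue as $N\to\infty$. Even the best content-free energy gives only $D_{\rm lin}\sim s(p)/K$ at large $K$.

**Retrieval mechanism.** A symmetric rate cannot push a unit against the energy. Deactivating a wrong unit must therefore be tied to activations elsewhere. We arrange this within modules of bounded size [SM Sec. S2].

A module processes blocks of units one after another. In each block it deactivates the units with a positive Hebbian field, then erases the remaining activity, and finally reactivates the units with a positive field. A counter moves between these stages only when the activity of the block passes a test. These tests ensure that running the module backward produces essentially no more statistical weight than typical cues already have. The module therefore ends up almost fully processed whenever its output has lower free energy than the cue. Two layers of modules then correct each other in turn [SM Sec. S3].

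The module is a Brownian computer in the sense of Bennett [13], and its restricted equilibrium resembles the pseudo-equilibrium of Ref. [11]. We also borrow the use of typical blocks to approach a free-energy bound [14], the unary counter [15], the two-layer Hebbian architecture [16], and union bounds over error sets [17].

**Kinetic stability of the pattern.** At fixed $K$ and large $N$, the factor $e^Q$ in Eq. (5) cannot be improved [SM Sec. S4].

**Theorem 3.** *For the energy $\mathcal H_{\rm lin}$ or $\mathcal H_{\rm abs}$, every kinetics with barrier $Q$, and all $N,P,t$,*

$$|1-2D(t)|\le\sqrt{2\ln(1+e^K)}\,\exp\!\Big(-\frac{t\,e^{-Q}}{1+e^K}\Big).$$

The lifetime $e^{K+Q}$ estimated in Ref. [3] is therefore an upper limit for all kinetics with these energies.

**Encoding capacity.** Energy-based networks with many-body couplings store exponentially many patterns [18]. Kinetic encoding reaches the largest exponent that the cue permits [SM Sec. S5]. Let

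$$I=s\big(\tfrac{1-p+q}2\big)-\tfrac12[s(p)+s(q)]\in(0,\ln2)$$

be the mutual information per unit between pattern and cue.

**Theorem 4.** *Let $K\ge K_c$, let the energy be $\mathcal H_{\rm lin}$ or $\mathcal H_{\rm abs}$, and let $P=\lceil e^{\alpha N}\rceil$. If $\alpha<I$, then for every $\epsilon>0$ and all large $N$, Eq. (5) holds with $D_*=0$ for a suitable many-body kinetics and constants $T,c>0$ independent of $N$ and $Q$. If $\alpha>I$, every kinetics has $s(D(t))\ge\min\{\alpha,\ln2\}-I-o(1)$.*

**Extension to fuel units.** Symmetric noise can be fully corrected if the network carries fuel. Add $\lfloor\nu N\rfloor$ units that start inactive and are not counted in the error, and let the uniform field of $\mathcal H_{\rm lin}$ act on them too [SM Sec. S5].

**Theorem 5.** *With fuel units, the first assertion of Theorem 1 and the case $\mathcal H_{\rm lin}$ of Theorem 2 hold with $G(p,q)$ replaced by $G(p,q)-2\nu\ln(1+e^K)$ in Eq. (2). In particular, for $p=q$, arbitrarily small error is attainable if and only if $\nu\ln(1+e^K)\ge s(p)$.*

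**Discussion.** A content-free energy can pay for exact retrieval only through the difference between the statistics of cues and those of patterns. Equation (6) measures this resource, and Theorem 2 shows that pair couplings can use all of it. Even a pattern-dependent energy with arbitrary kinetics needs $K(p+q)\ge s(p)+s(q)$ for vanishing error [SM Sec. S1]. For one-sided cues, $q=0$, putting the patterns in the energy would therefore not lower the critical drive at all.

Our construction establishes what is possible and is not a practical design. The couplings $A_{ij}$ are engineered for known noise rates, and some are of order $N$. We give no useful bound on how the retrieval time, the required barrier or the required size grow as $\epsilon\to0$. The optimal tradeoff between speed and accuracy near $K_c$ remains open.

---

# Supplemental Material

## S1. Theory for the minimal error

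We prove Theorem 1. We write $S$ for Shannon entropy and use its standard properties [19].

**Second law.** Given the patterns and the cued index, the relative entropy of the law of $\sigma(t)$ with respect to the Gibbs measure does not increase. We average this statement and use that conditioning reduces entropy:

$$\tfrac N2[s(p)+s(q)]\le S(\sigma(t)|\xi)+\mathbb E\,\mathcal H(\sigma(0))-\mathbb E\,\mathcal H(\sigma(t)).\tag{S1}$$

By subadditivity and concavity, $S(\sigma(t)|\xi)\le Ns(D)$, where $D=D(t)$.

The activity of the cue has mean $q-p$ and variance at most $1/N$. Thus $\mathbb E\,\mathcal H_{\rm abs}(\sigma(0))\le\frac N2K(p-q+N^{-1/2})$. Since $\mathcal H_{\rm abs}\ge0$, the second assertion of Theorem 1 follows.

Equation (S1) also holds for pattern-dependent energies. If their steps are at most $K$, the mean energy drop is at most $KN[(p+q)/2+D]$. This gives the necessary condition quoted in the Discussion.

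**Arbitrary content-free energy.** Averaged over $\xi$, the units of the cue are independent and active with probability $(1-p+q)/2$. The cue can therefore be coupled to a uniform state at mean Hamming distance $N(p-q)/2$. As $\mathcal H$ is content-free, $\mathbb E\,\mathcal H(\sigma(0))\le\mathbb E\,\mathcal H(\xi)+KN(p-q)/2$.

Insert this in Eq. (S1) and apply the Gibbs variational principle at fixed $\xi$. With $d$ the Hamming distance, we get for every real $\lambda$

$$\tfrac N2G(p,q)\le\lambda ND+\mathbb E\Big[\mathcal H(\xi)+\ln\sum_\sigma e^{-\mathcal H(\sigma)-\lambda d(\sigma,\xi)}\Big].\tag{S2}$$

We perform the sum one unit at a time. Let $x^{(i)}$ be the state $x$ with unit $i$ flipped, and set

$$F_0=-\mathcal H,\qquad F_i(x)=\ln\big[e^{F_{i-1}(x)}+e^{-\lambda+F_{i-1}(x^{(i)})}\big].$$

The expectation in Eq. (S2) equals $\sum_i\mathbb E[F_i(\xi)-F_{i-1}(\xi)]$. By induction, a flip changes each $F_i$ by at most $K$. Hence $\Delta=F_{i-1}(\xi^{(i)})-F_{i-1}(\xi)$ lies in $[-K,K]$. Its law is symmetric because $\xi$ is uniform. By convexity,

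$$\mathbb E[F_i(\xi)-F_{i-1}(\xi)]=\mathbb E\ln(1+e^{\Delta-\lambda})\le\tfrac12\ln(1+e^{K-\lambda})+\tfrac12\ln(1+e^{-K-\lambda}).$$

Therefore

$$G(p,q)\le2\lambda D+\ln(1+e^{K-\lambda})+\ln(1+e^{-K-\lambda}).$$

If $0<D<1$, choose $\lambda$ so that $p'=1/(1+e^{\lambda+K})$ and $q'=1/(1+e^{\lambda-K})$ sum to $2D$. The right side is then $G(p',q')$, so $D\ge D_{\rm lin}$. If $D=0$, letting $\lambda\to\infty$ gives $G(p,q)\le0$, so $D_{\rm lin}=0$. The case $D=1$ is trivial. ∎

## S2. Theory for a single module

This section and the next prove Theorem 2. Constants $C$ and those implicit in $O(\cdot)$ depend only on $K,p,q$. It suffices to obtain the error $D_*+O(\epsilon)$ for all sufficiently small $\epsilon$, since rescaling $\epsilon$ only changes $c_0$.

For both choices of $D_*$, we first run the dynamics with $\mathcal H_{\rm lin}$. A state with $n$ active units then has Gibbs weight $e^{Kn}$. We return to $\mathcal H_{\rm abs}$ at the end of Sec. S3.

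**Choice of the target.** If $D_*=(p+q)/2$, close all gates. Then $D(t)\le D_*+te^{-Q}$ and we are done.

Otherwise $D_*<(p+q)/2$. Let $(p_*,q_*)$ be a minimizer in Eq. (2), or $(D_{\rm abs},D_{\rm abs})$, according to the case. Set

$$(p_0,q_0)=(p,q),\qquad(p_1,q_1)=(1-\epsilon)(p_*,q_*)+\epsilon(p,q).$$

Then $p_1+q_1\le p+q$ and $(p_1+q_1)/2\le D_*+\epsilon$. Since $s''\le-4$, the function $G$ is strongly concave, so

$$G(p_1,q_1)\ge G(p,q)+\epsilon/C.\tag{S3}$$

For $j=0,1$, put

$$\eta=\epsilon^3,\qquad\rho_j=\tfrac12(1-p_j+q_j),\qquad g_j=\tfrac12q_j+\eta.$$

**Blocks.** A *block* consists of $L$ *data units*, each with a *label* $y_i=\pm1$. The labels will later be supplied by the Hebbian fields. Let $L_\pm$ count the labels $\pm1$. The labels are *balanced* if $|L_+-L/2|\le\eta L/2$.

For a block state, let $n$ be the number of active units, and $n_\pm$ the number of active units with label $\pm1$. Define the sets of block states

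$$U_j=\{\,|n-\rho_jL|\le\eta L,\ \ n_-\le g_jL\,\},\qquad w(U_j)=\sum_{U_j}e^{Kn}.$$

**Lemma 1.** *Let the labels be balanced and $L$ large. Every state in $U_j$ differs from the labels in at most $[(p_j+q_j)/2+4\eta]L$ places. Moreover,*

$$\tfrac2L\ln w(U_j)=K+G(p_j,q_j)+O(\epsilon^{3/2}).\tag{S4}$$

*In particular, $w(U_1)\ge e^{\epsilon^2L}\,w(U_0)$.*

*Proof.* The number of differences is $L_+-n+2n_-$, which gives the first claim.

Let $\phi(x)=s(x)+Kx$, so that $\phi(1-p_j)+\phi(q_j)=K+G(p_j,q_j)$. The states with $n_+=aL_+$ and $n_-=bL_-$ have total weight

$$\binom{L_+}{n_+}\binom{L_-}{n_-}e^{Kn}=\exp\Big(\tfrac L2[\phi(a)+\phi(b)+O(\eta)]+O(\ln L)\Big).$$

There are at most $(L+1)^2$ such terms. We also have $|\phi(x)-\phi(x')|\le C|x-x'|^{1/2}$.

The term $n_+=\lfloor(1-p_j)L_+\rfloor$, $n_-=\lfloor q_jL_-\rfloor$ belongs to $U_j$ and gives the lower bound in Eq. (S4).

For the upper bound, every term of $U_j$ satisfies $a+b=1-p_j+q_j+O(\eta)$ and $b\le q_j+O(\eta)$. If $b\ge q_j$, then $(a,b)$ is within $O(\eta)$ of $(1-p_j,q_j)$. If $b<q_j$, replace $(a,b)$ by $(a+b-q_j,q_j)$, which is within $O(\eta)$ of that point. Since $1-p_j-q_j\ge1-p-q>0$, this brings the two arguments closer together at fixed sum. By concavity, it increases $\phi(a)+\phi(b)$.

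This proves Eq. (S4). The last claim follows from Eq. (S3). ∎

**Definition of a module.** Let $B=\lceil\epsilon^{-4}\rceil$, and choose $r$ with $2^{-r}\le\epsilon^2/2$. A *module* has $B$ blocks, $6B$ *counter units* and $r$ *key units*. Its size is $\ell=BL+6B+r$. We choose $L$ after $B$ and $r$, with $6B+r\le\epsilon^2BL$.

The key is *complete* if all its units are active. Write $x_1,\dots,x_{6B}\in\{0,1\}$ for the counter values, where $1$ means active, and set $x_0=1$ and $x_{6B+1}=0$. The counter *reads* $j$ if exactly its first $j$ units are active. At reading $6(k-1)+l$, with $0\le l\le6$, block $k$ is *at stage* $l$. Thus stage 6 of one block is stage 0 of the next.

The following table gives the program for one block. Test $l$ guards the passage between stages $l-1$ and $l$, in both directions.

| Stage $l$ | Test $l$ | Open data units | Invariant set $X_l$ |
|---|---|---|---|
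| 0 | | none | $U_0$ |
| 1 | $n\ge(\rho_0-\eta)L$ | none | $n_-\le g_0L,\ n\le(\rho_0+\eta)L$ |
| 2 | $n\le(\rho_0+\eta)L$ | label $+1$ | $n_-\le g_0L$ |
| 3 | $n\le g_0L$ | all | all states |
| 4 | $n\le g_1L$ | label $+1$ | $n_-\le g_1L$ |
| 5 | $n\le(\rho_1+\eta)L$ | none | $n_-\le g_1L,\ n\le(\rho_1+\eta)L$ |
| 6 | $n\ge(\rho_1-\eta)L$ | none | $U_1$ |

The tests do not involve the labels. The gates are as follows.

- A key unit is open if and only if another key unit is inactive or all counter units are inactive.
- Let $j=6(k-1)+l$ with $1\le l\le6$. Counter unit $j$ is open whenever the key is incomplete. When the key is complete, it is open if and only if $x_{j-1}=1$, $x_{j+1}=0$ and block $k$ passes test $l$.
- For block $k$, let $e_l=x_{6(k-1)+l}-x_{6(k-1)+l+1}$ and $\psi=e_2+2e_3+e_4-1$. A data unit $i$ of this block is closed whenever the key is incomplete. When the key is complete, it is open if and only if $\psi\ge1$, or $\psi=0$ and $y_i=+1$.

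When the counter has a reading, $e_l$ is the indicator of stage $l$, so the last rule implements the table. No gate depends on the state of its own unit.

Call a module *regular* if its key starts incomplete and each block has balanced labels and starts in $U_0$.

**Lemma 2.** *For large $L$ there is $T_0<\infty$ such that every regular module, run with fixed labels and $Q=\infty$, has the following properties.*

*(a) At all times, all blocks except at most one lie in $U_0\cup U_1$.*

*(b) At every time $t\ge T_0$, the mean fraction of data units that differ from their labels is at most $D_*+O(\epsilon)$.*

*Proof.* We first show that every reachable state has one of two forms:

1. The key is incomplete, and all blocks lie in $U_0$.
2. The key is complete, and some block $k$ is at a stage $l$ and lies in $X_l$. Earlier blocks lie in $U_1$ and later blocks in $U_0$.

In form 1 the data units are closed. The key can be completed or broken only at reading $0$, where both forms require all blocks to lie in $U_0$.

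In form 2, the flips of data units allowed at stage $l$ preserve $X_l$. A counter flip changes the reading by one, and requires the corresponding test. From the table and $n_-\le n$, a block state that passes test $l$ lies in $X_{l-1}$ if and only if it lies in $X_l$. The two forms together are therefore preserved, which proves (a).

Next, every state with complete key, reading $6B$ and all blocks in $U_1$ is reachable. First clear the counter and complete the key. Then treat each block in turn:

- It lies in $U_0$, so it passes tests 1 and 2.
- Deactivate all units with label $+1$. Now $n=n_-\le g_0L$, so it passes test 3.
- Give the units with label $-1$ their desired final values. It passes test 4.
- Give the units with label $+1$ their desired final values. It passes tests 5 and 6.

These final states have total weight at least $W=\prod_kw(U_1^k)$, where the superscript indicates the block.

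The module is a finite reversible chain. It converges to the Gibbs measure restricted to its reachable states. Consider the states in which block $k$ is at one of the stages $0,\dots,5$, counting form 1 under $k=1$. Their weight is at most

$$(1+e^K)^{6B+r+L}\prod_{k'<k}w(U_1^{k'})\prod_{k'>k}w(U_0^{k'})\le W\,e^{(K+1)(6B+r+L)-\epsilon^2L(B-k)},$$

by Lemma 1 and $w(U_1^k)\ge1$.

Let $k_0=\lceil\epsilon^{-3}\rceil$, so that $\epsilon^2k_0\ge K+2$ for small $\epsilon$. The stationary probability of $k\le B-k_0$ is then at most $Be^{(K+1)(6B+r)-L}$, which is below $\epsilon$ for large $L$. In all other states, at most $k_0=O(\epsilon B)$ blocks lie outside $U_1$. By Lemma 1, the stationary error is at most $D_*+O(\epsilon)$.

There are finitely many choices of labels and initial state. A single $T_0$ therefore brings all these chains within $\epsilon$ of stationarity in total variation, which proves (b). ∎

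## S3. Theory for the full network

We now supply the labels through Hebbian fields and allow finite $Q$.

**Architecture.** Reserve $R$ *latch units*, with $R$ chosen below. Form two layers, each with $M=\lfloor(N-R-\epsilon^2N)/(2\ell)\rfloor$ modules. The remaining $\epsilon^2N+o(N)$ units are *anchors*. Each layer has $N_1=MBL\ge N/3$ data units, and only a fraction $O(\epsilon^2)$ of all units are not data units.

Set $\chi_{ij}=1$ exactly when $i$ and $j$ are data units in different layers. Let $m_0=1-p-q$. For a data unit $i$ in the $k$th module of its layer, define

$$u_i(\sigma)=\sum_j\chi_{ij}J_{ij}\sigma_j,\qquad\vartheta_i=\frac{m_0k}{8M}.$$

Its label is $+1$ if $u_i\ge\vartheta_i$, and $-1$ otherwise.

The latch is *complete* if all its units are active. We add four rules.

- A gate in layer 1 can be open only if the first latch unit is inactive.
- A gate in layer 2 can be open only if the latch is complete.
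- Anchors are open if and only if the latch is complete.
- Latch units are open if and only if the fraction of active anchors is at most $\rho_0+\zeta$.

Here $3\zeta=(\gamma-\rho_0)(1-e^{-\epsilon/R})$, with $\gamma=1/(1+e^{-K})>\frac12\ge\rho_0$.

**All gates have the form of Eq. (4).** We will have $P\le N$, so $|u_i-\vartheta_i|<N+1$. Since $\psi$ is an integer, the condition on $\psi$ and $y_i$ for a data unit is equivalent to

$$(N+1)\psi+u_i-\vartheta_i\ge0.$$

The tests and the latch condition are also affine inequalities. Every gate is built from such an inequality, or from a single-unit condition, by successive AND or OR operations with conditions on single units. Each such operation is realized by adding a large multiple of that unit's value and shifting the threshold. The multiples can be chosen independently of the patterns.

**Graphical construction.** By symmetry, assume that the cued pattern is $\xi^1$. Give each unit a Poisson clock of rate 1. Each ring proposes the active value with probability $\gamma$ and the inactive value otherwise. Independently, it is marked as a *leak* with probability $e^{-Q}$. The unit adopts the proposal if its gate is open or the ring is a leak. This realizes Eq. (1) for $\mathcal H_{\rm lin}$.

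Let $t_*=\min\{ce^Q,e^{cN}\}$. A given unit has a leak before $t_*$ with probability at most $c$. We will take $T=T_0+T_1$, with $T_1$ defined below, and may assume $t_*\ge T$. The constant $c$ is chosen last, before $N\to\infty$.

**Switching between layers.** Let the *free latch* start from the cue and adopt every proposal. Let $\tau$ be the first time it is complete. Let $\Theta$ be the time its first unit spends inactive before $\tau$.

**Lemma 3.** *There are $R$ and $T_1$ such that, for small $c$ and large $N$, the following holds with probability $1-O(\epsilon)$. We have $\Theta\ge T_0$ and $\tau\le T_1$, the true latch equals the free latch up to time $\tau$, and it stays complete on $[\tau,t_*]$.*

*Proof.* Choose $t$ so that one free unit spends at least $T_0$ inactive during $[0,t]$, with probability at least $1-\epsilon$. Free units are independent and active with probability at most $\gamma$. Counting entries into the complete state gives $\mathbb P(\tau\le t)\le(1+Rt)\gamma^R$. Choose $R$ to make this at most $\epsilon$, and then $T_1$ with $\mathbb P(\tau>T_1)\le\epsilon$.

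With probability at least $1-\epsilon-Rc$, no latch clock rings in $(\tau,\tau+\epsilon/R]$ and no latch unit has a leak before $t_*$.

Consider auxiliary anchors that adopt only leaks before $\tau$ and all proposals afterward. Given $\tau\le T_1$, they are independent. Their common probability $a(t)$ of being active satisfies

$$\rho_0\le a(t)\le\rho_0+c\quad(t\le\tau),\qquad a(t)\ge\rho_0+3\zeta\quad(t\ge\tau+\epsilon/R).$$

Divide time into intervals of length $\zeta/8$. At the start of an interval, the active fraction is within $\zeta/8$ of $a(t)$. During the interval, the number of rings per anchor is at most $\zeta/4$. By the Hoeffding and Poisson tail bounds, these statements fail with probability at most $e^{-c'N}$, for some $c'>0$ independent of $c$.

Since $|a'(t)|\le1$, a union bound shows that for $c<c'$ the active fraction stays within $\zeta/2$ of $a(t)$ until $t_*$, with probability $1-o(1)$. For $c\le\zeta/2$, the latch gates are then open until $\tau$ and closed after $\tau+\epsilon/R$. By induction over rings, the true latch and anchors behave as described. ∎

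**Reference process.** We compare the network with a process that has fixed labels and ignores leak marks.

In layer 1, compute the labels from the fields $\hat u_i=u_i(\sigma(0))$. Run its modules using only the rings before $\tau$ at which the first free latch unit is inactive. Call the resulting state of the layer $\hat\sigma$.

In layer 2, compute the labels from $\hat u_i=u_i(\hat\sigma)$. Run its modules from the cue, using the rings after $\tau$.

**Crosstalk.** The state $\hat\sigma$ depends on all the patterns. The next lemma controls this dependence. Put $V(\delta)=m_0^2/[128\ln(2/\delta)]$.

**Lemma 4.** *Let $P\le V(\epsilon^{10})N/8$. With probability $1-o(1)$, each layer has at most $\epsilon^9N_1$ reference labels that differ from $\xi^1$, and all but a fraction $O(\epsilon^2)$ of its modules are regular.*

*Proof.* Let $\mathcal F$ be generated by $\xi^1$, the cue and the graphical construction. It is independent of the other patterns.

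Call a module *typical* if it is regular for every labeling that differs from $\xi^1$ in at most $\eta L/4$ places per block. For large $L$, the law of large numbers and the choice of $r$ show that each module is typical with probability at least $1-\epsilon^2$. These events are independent. We may therefore restrict to the $\mathcal F$-measurable event that at most $2\epsilon^2M$ modules in each layer are atypical.

If a layer has at most $\epsilon^9N_1$ wrong labels, its fraction of irregular modules is then at most $2\epsilon^2+4\epsilon^9B/\eta=O(\epsilon^2)$. For a state of that layer, put $v_\mu=N^{-1}\sum_j\xi_j^\mu\sigma_j$, summing over its data units. By Lemmas 1 and 2(a), every state reachable with such labels satisfies

$$v_1\ge\tfrac{N_1}N\,[m_0-O(\epsilon^2)]\ge m_0/4.\tag{S5}$$

This applies in particular to the cue, by taking the labels equal to $\xi^1$.

Now fix an $\mathcal F$-measurable state of one layer that satisfies Eq. (S5). Given $\mathcal F$, the $v_\mu$ with $\mu\ge2$ are independent and sub-Gaussian with variance proxy $1/N$. Thus $\mathbb E\,e^{Nv_\mu^2/4}\le\sqrt2$, and

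$$\mathbb P\Big(\sum_{\mu\ge2}v_\mu^2>V(\delta)\,\Big|\,\mathcal F\Big)\le2^{P/2}e^{-V(\delta)N/4}.$$

Given also the $v_\mu$, the fields $u_i=\xi_i^1v_1+\sum_{\mu\ge2}\xi_i^\mu v_\mu$ in the other layer are independent. A wrong label requires the last sum to have magnitude at least $m_0/8$ and sign opposite to $\xi_i^1$. If $\sum_{\mu\ge2}v_\mu^2\le V(\delta)$, Hoeffding's inequality bounds this probability by $\delta/2$. For $\delta\in\{\epsilon^9,\epsilon^{10}\}$, Chernoff's bound then gives

$$\mathbb P(\text{more than }\delta N_1\text{ wrong labels}\mid\mathcal F)\le2^{P/2}e^{-V(\delta)N/4}+e^{-\delta N_1/6}\le2e^{-\delta N_1/6}.\tag{S6}$$

Apply this with $\delta=\epsilon^{10}$ to the cue in layer 2. With probability $1-o(1)$, the set of wrong labels in layer 1 has size at most $\epsilon^{10}N_1$.

There are at most $e^{s(\epsilon^{10})N_1}$ such sets. Each determines an $\mathcal F$-measurable candidate for $\hat\sigma$ that satisfies Eq. (S5). Apply Eq. (S6) with $\delta=\epsilon^9$ to all the candidates. Since $s(\epsilon^{10})<\epsilon^9/12$ for small $\epsilon$, the union bound tends to zero. ∎

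The load allowed by this lemma is of order $1/\ln(1/\epsilon)$, as required.

**Finite barrier.** Call a module *spoiled* if one of its units has a leak before $t_*$, or if one of its true labels ever differs from the reference label during its layer's phase. The phases are $[0,\tau]$ for layer 1 and $[\tau,t_*]$ for layer 2. Let $f_1,f_2$ be the spoiled fractions in the two layers.

A $P\times N$ matrix of independent signs with $P\le N$ has operator norm at most $C\sqrt N$ with probability $1-o(1)$ [20]. Let $\mathcal G$ be the intersection of the resulting event $\|J\|\le C$ with the event of Lemma 3. On $\mathcal G$, unspoiled modules follow the reference process until $t_*$.

**Lemma 5.** *For small $c$ and large $N$, we have $\mathbb E[f_1+f_2;\mathcal G]\le\epsilon^3$.*

*Proof.* Let $\Delta_i$ be the supremum of $|u_i(\sigma(t))-\hat u_i|$ over the phase of unit $i$. On $\mathcal G$, the other layer changes only through leaks during that phase.

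Under this leak dynamics, the increment of $u_i$ is a martingale plus the time integral of the drift

$$-e^{-Q}\sum_j\chi_{ij}J_{ij}(\sigma_j-2\gamma+1).$$

Over a time $t_*$, the martingale has variance at most $4c\sum_j\chi_{ij}J_{ij}^2$. We apply Doob's inequality to the martingale and the Cauchy–Schwarz inequality to the drift. Summed over the layer, the mean squared suprema of the increments are at most

$$(32c+8c^2)N_1\|J\|^2.$$

At the start of the second phase, layer 1 also differs from $\hat\sigma$ in at most $f_1N_1$ data units. Hence, writing $\kappa_1=c$ and $\kappa_2=c+\mathbb E[f_1;\mathcal G]$,

$$\mathbb E\Big[\sum_{i\text{ in layer }j}\Delta_i^2;\ \mathcal G\Big]\le C\kappa_jN_1.$$

Within a layer, all the $\hat u_i$ have the same law. For layer 1 this is immediate. For layer 2, note that $\hat\sigma$ depends on that layer's pattern entries and cue only through the sums $\sum_j\xi_j^\mu\sigma_j(0)$, which are invariant under permutations of its data units.

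The thresholds are evenly spaced. For any $b>0$, the mean fraction of units with $|\hat u_i-\vartheta_i|\le b$ is therefore at most $16b/m_0+1/M$. Any other unit can change its label only if $\Delta_i>b$. Taking $b=\kappa_j^{1/3}$ and summing over the units of each module gives

$$\mathbb E[f_j;\mathcal G]\le C\ell\,\big(c+\kappa_j^{1/3}+1/M\big).$$

Apply this for $j=1$ and then for $j=2$. Both bounds tend to zero as $c\to0$ and $M\to\infty$. ∎

**Proof of Theorem 2.** Let $T_0+T_1\le t\le t_*$. With probability $1-O(\epsilon)$, both reference running times, $\Theta$ and $t-\tau$, are at least $T_0$. In each layer, the labels, initial state and running time are independent of that layer's own rings and proposals. Lemmas 2(b) and 4 therefore bound the mean error of the reference data units by $D_*+O(\epsilon)$.

By Lemmas 3 and 5, the true data units differ from the reference ones in a mean fraction $O(\epsilon)$. The other units contribute $O(\epsilon^2)$. This proves the theorem for $\mathcal H_{\rm lin}$.

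It remains to treat $\mathcal H_{\rm abs}$. The trivial case set aside in Sec. S2 includes $p=q$, so now $p>q$ and $p_1-q_1=\epsilon(p-q)$. By Lemma 5 and Markov's inequality, with probability $1-O(\epsilon)$ the event $\mathcal G$ holds and $f_1+f_2\le\epsilon^2$. Lemmas 2(a) and 4 then bound the active fraction at all times $t\le t_*$ by

$$\max\{\rho_0,\rho_1\}+O(\epsilon^2)=\tfrac12-\tfrac12\epsilon(p-q)+O(\epsilon^2)<\tfrac12-\tfrac1N.$$

The two energies give identical outgoing rates in such states. The two processes can thus be coupled to coincide until $t_*$ with probability $1-O(\epsilon)$. ∎

## S4. Theory for the lifetime

We prove Theorem 3 using the following result of Caputo, Münch and Salez [21].

*Let $\mathsf P$ be an irreducible transition matrix on a finite connected graph, reversible with respect to $\pi$. Suppose that the steps from any two adjacent states can be coupled so that their graph distance is at most 1 almost surely and at most $1-\kappa$ on average. Then one step of $\mathsf P$ contracts the relative entropy with respect to $\pi$ by a factor $1-\kappa$. The graph need not be the transition graph of $\mathsf P$.*

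**Contraction of the bare dynamics.** Let $\mathsf P$ resample a uniformly chosen unit from the Gibbs measure $\pi$. Call two states adjacent if they differ by one flip, or by exchanging an active and an inactive unit.

Suppose first that $\sigma'$ is $\sigma$ with unit $i$ activated. Update the same unit in both, using the same uniform random variable. If this unit is $i$, the states merge. Both energies are convex functions of the number of active units, so any other unit is at least as likely to become active in $\sigma$ as in $\sigma'$. A new disagreement therefore produces an exchange, and the states stay adjacent.

Suppose next that the states differ by exchanging units $i$ and $j$. Let the second chain be the image of the first under this exchange. The states stay adjacent unless $i$ or $j$ flips, in which case they merge. In both cases we may take

$$\kappa=\frac2{N(1+e^K)}.$$

**Comparison with an arbitrary kinetics.** By convexity, the dynamics with $\omega\equiv1$, whose generator is $N(\mathsf P-1)$, dissipates relative entropy at a rate at least $N\kappa$ times its value. The dissipation is a sum of nonnegative terms, one for each transition. A general kinetics multiplies each term by $\omega\ge e^{-Q}$.

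Every state has $\pi(\sigma)\ge(1+e^K)^{-N}$. Given the patterns and the cued index, the relative entropy at time $t$ is therefore at most

$$N\ln(1+e^K)\exp\!\Big(-\frac{2te^{-Q}}{1+e^K}\Big).$$

Its average bounds the mutual information between $\xi$ and $\sigma(t)$ from above. That information is at least $N[\ln2-s(D)]\ge N(1-2D)^2/2$. ∎

## S5. Variants of the model

**Exponentially many patterns: upper bound.** For the second assertion of Theorem 4, let $\Xi$ denote the list of patterns. Entropy is at least minus the logarithm of the collision probability, so Jensen's inequality gives

$$S(\xi|\Xi)\ge-\ln(1/P+2^{-N}).$$

Given $\Xi$, the cue carries at most $NI$ nats about $\xi$, and by data processing so does $\sigma(t)$. Finally, $S(\xi|\Xi,\sigma(t))\le Ns(D)$. Hence $S(\xi|\Xi)\le NI+Ns(D)$, which proves the assertion.

**Exponentially many patterns: construction.** We combine the modules with Shannon's random coding argument [19]. As $K\ge K_c$, the target is $(p_1,q_1)=\epsilon(p,q)$. Fill the network with modules, without layers or latch, and close the leftover units.

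Using $\xi^\mu$ as labels, let $\Omega_\mu$ be the set of states in which at least a fraction $1-\epsilon$ of the blocks have balanced labels and lie in $U_0\cup U_1$. Set $\omega(\sigma,\sigma')=1$ if, for some $\mu$, both states lie in $\Omega_\mu$ and the gate with labels $\xi^\mu$ is open. Otherwise set $\omega=e^{-Q}$. This rule is symmetric.

Fix a block state with $n$ active units, and draw the labels uniformly. By permutation symmetry, the probability that they are balanced and that the state lies in $U_j$ is at most $\max|U_j|/\binom Ln$, where the maximum is over balanced labels. It is zero unless $|n-\rho_jL|\le\eta L$.

The calculation of Eq. (S4) with $K=0$ counts $U_j$. It bounds this probability by $e^{-L[I_j-O(\epsilon)]}$, where

$$I_j=s(\rho_j)-\tfrac12[s(p_j)+s(q_j)].$$

Here $I_0=I$, and $I_1\to\ln2>I$ as $\epsilon\to0$. The blocks have independent labels, and there are at most $2^{N/L}$ sets of blocks. For every fixed state and large $L$, it follows that

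$$\mathbb P(\sigma\in\Omega_\mu)\le e^{-N[I-O(\epsilon)]}.\tag{S7}$$

Now run all modules with the fixed labels $\xi^1$, the energy $\mathcal H_{\rm lin}$ and barrier $Q$. Take $c\le\epsilon^2/\ell$. With probability $1-o(1)$, all but a fraction $O(\epsilon^2)$ of the modules are regular and have no leak before $t_*$. By Lemma 2(a), all visited states and their neighbors then lie in $\Omega_1$.

This trajectory is independent of the other patterns. With probability $1-o(1)$, it visits at most $2Ne^{cN}$ states before $t_*$. Choose $\epsilon$ and $c$ small compared with $I-\alpha$. By Eq. (S7) and a union bound, the trajectory avoids all $\Omega_\mu$ with $\mu\ge2$, with probability $1-o(1)$.

Its outgoing rates then agree with those of the true network, so the two can be coupled to coincide. Lemma 2(b) gives an error $O(\epsilon)$ on $[T_0,t_*]$. The passage to $\mathcal H_{\rm abs}$ is the same as in Sec. S3. This proves Theorem 4. ∎

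**Fuel units.** For the lower bound in Theorem 5, let $\mathcal H_0(\sigma)$ be the energy when all fuel units are inactive. Summing over fuel states $z$ gives

$$\sum_ze^{-\mathcal H(\sigma,z)}\le(1+e^K)^{\nu N}e^{-\mathcal H_0(\sigma)}.$$

By the Gibbs variational principle, Eq. (S1) holds for $\mathcal H_0$ with $\nu N\ln(1+e^K)$ added to its right side. The argument of Sec. S1 for an arbitrary content-free energy then applies unchanged.

For the construction, let the constants also depend on $\nu$. Attach $\lfloor\nu L\rfloor$ fuel units to each block and close the unused ones. Their gates are those of a data unit whose label is permanently $-1$, so they are open only at stage 3. Add the requirement that they be inactive to test 3 and to the sets $U_0=X_0$, $X_1$ and $X_2$.

This multiplies $w(U_1)$ by $(1+e^K)^{\lfloor\nu L\rfloor}$ and leaves $w(U_0)$ unchanged. With the modified definition of $D_{\rm lin}$, Eq. (S3) becomes

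$$G(p_1,q_1)+2\nu\ln(1+e^K)\ge G(p,q)+\epsilon/C.$$

The inequality $w(U_1)\ge e^{\epsilon^2L}w(U_0)$ therefore still holds. In Lemma 2, the fuel units receive their final values at stage 3, and the exponent $6B+r+L$ becomes $6B+r+(1+\nu)L$. This is harmless because $\epsilon^2k_0\to\infty$ as $\epsilon\to0$. Section S3 then applies with the fuel units included in their modules, and with $M$ still determined by the $N$ original units. ∎
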